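# The Minimax Value of Ordinal Structure in Smooth Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many hyperparameters, such as batch size and network depth, take ordered values. Bayesian Generational Population-Based Training (BG-PBT) gives this order to its surrogate, and performs better than a variant that treats the values as categories. In this paper, we determine the worst-case value of knowing the order. We consider a static objective of $d$ variables with Hölder smoothness $s>1$, observed in Gaussian noise. With known orders and enough levels, finding an $\epsilon$-optimal configuration takes $\epsilon^{-2-d/s+o(1)}$ evaluations. We show that if at least one order is hidden and each variable has at least $\epsilon^{-2}$ levels, the minimax cost is $\epsilon^{-2-\kappa+o(1)}$. Here $\kappa=\max\{d/s,\,1+1/s^2\}$ for $d\ge2$, and $\kappa=1$ for $d=1$. In this regime, the order therefore saves a polynomial factor exactly when $d<s+1/s$. When $d\ge s+1/s$, it saves at most a subpolynomial factor for any number of levels. Our bounds are for fixed $s$ and $d$, and count evaluations rather than computation.

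## 1 Introduction

Hyperparameter spaces in reinforcement learning mix continuous, ordinal and categorical variables. CASMOPOLITAN (Wan et al., 2021) and PB2-Mix (Parker-Holder et al., 2021) support only continuous and categorical ones. BG-PBT (Wan et al., 2022) adds ordinal variables, by placing their levels on a line and applying a Matérn kernel. An ablation (their App. F.6) finds that this outperforms a categorical treatment in three environments.

The theory of BG-PBT does not measure this gain. It covers continuous and categorical variables, and its information-gain bound (their Theorem C.1) contains the product of the numbers of categories. Discarding the order of $d$ variables with $n$ levels thus puts a factor $n^d$ into that bound. However, an objective that was smooth before its levels were shuffled is still smooth in an unknown order, and a better optimizer might exploit this.

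In this paper we compare the best optimizer that is told the order with the best optimizer that is not. This gives the limit of what any treatment of ordinal variables can gain in the minimax sense. For static, Hölder-smooth objectives with Gaussian noise, our contributions are as follows:

1. We construct objectives of two variables that require $\Omega(\epsilon^{-3-1/s^2})$ evaluations when one order is hidden and there are at least $\epsilon^{-2}$ levels.
2. We give an algorithm whose cost does not grow with the number of levels, and which attains the optimal exponent for every $s>1$ and every $d$. This locates the threshold $d=s+1/s$.
3. For variables with many levels, we derive the optimal exponent of the best-of-population regret. We also show that for a single batch of evaluations, the order has polynomial value in every dimension.

## 2 Preliminaries

**Smooth Objectives.** Fix $s>1$ and $d\ge1$, and put $q=\lceil s\rceil-1$. The class $\mathcal F$ contains the functions $f:[0,1]^d\to\mathbb R$ whose partial derivatives of orders $0,\dots,q$ are bounded by $1$, and whose derivatives of order $q$ are $(s-q)$-Hölder with constant $1$.

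**Problem Setup.** Each variable has $n\ge 2$ *labels*. A bijection $\pi_j$ sends the labels of variable $j$ to their *positions* in the grid $\{0,1/n,\dots,(n-1)/n\}$. A configuration $\mathbf h=(h_1,\dots,h_d)$ has value
$$F(\mathbf h)=f(\pi_1(h_1),\dots,\pi_d(h_d)),\qquad f\in\mathcal F.$$
An evaluation returns $F(\mathbf h)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ fixed. An algorithm succeeds if, on every instance, it outputs $\mathbf h$ with $F(\mathbf h)\ge\max F-\epsilon$ with probability at least $3/4$.

Let $N_{\rm ord}(\epsilon,n)$ be the smallest evaluation budget that allows success when all $\pi_j$ are known. Let $N_{\rm hid}(\epsilon,n)$ be the smallest budget when a given nonempty subset of them is hidden. Our bounds hold for every such subset.

Constants $c,C>0$ depend only on $s,d,\sigma$ and may change between lines. Throughout, $\epsilon$ is sufficiently small in terms of these parameters, and
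$$\Lambda(\epsilon)=\exp\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}=\epsilon^{-o(1)}.$$

**Baselines.** The known-order rate is classical (see Wang et al., 2018). On a grid with $n^d\ge8$, it reads
$$c\,\epsilon^{-2}\min\{n,\epsilon^{-1/s}\}^d\le N_{\rm ord}\le C\epsilon^{-2}\min\{n,\epsilon^{-1/s}\}^d\log(1/\epsilon).\tag{1}$$
We recall the argument in App. D. Without the order, random search with averaging succeeds in $O(\epsilon^{-2-d}\log(1/\epsilon))$ evaluations, because a fraction $\Omega(\epsilon^d)$ of configurations is $\epsilon/2$-optimal.

## 3 The Value of Order

We state the main result, then outline the construction (§3.1) and the algorithm (§3.2). The proofs are in Apps. B–D.

**Theorem 3.1.** *Let $s>1$. Put $\kappa=1$ if $d=1$, and $\kappa=\max\{d/s,\,1+1/s^2\}$ if $d\ge2$. Then:*

*(i) for every $n\ge\epsilon^{-2}$, we have $N_{\rm hid}(\epsilon,n)\ge c\,\epsilon^{-2-\kappa}$;*

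*(ii) for every $n$, we have $N_{\rm hid}(\epsilon,n)\le\Lambda(\epsilon)^C\epsilon^{-2-\kappa}$.*

**Corollary 3.2.** *If $d\ge s+1/s$, then $N_{\rm hid}\le\Lambda(\epsilon)^CN_{\rm ord}$ for every $n\ge2$. If $d<s+1/s$ and $n\ge\epsilon^{-2}$, then $N_{\rm hid}/N_{\rm ord}=\epsilon^{-(\kappa-d/s)+o(1)}$, where $\kappa-d/s>0$.*

### 3.1 Hiding the Optimum Behind Decoys

Think of the hidden variable as indexing rows, and of a second variable as indexing columns. If the optimum lies at the end of a ramp of slope one, only about an $\epsilon$ fraction of rows is good. We make these rows differ from many ordinary rows only by a bump of height about $\epsilon$, placed in one of $L$ columns. With the column known, finding a good row costs about $\epsilon^{-3}$ evaluations.

Smoothness threatens to reveal the column, because the bump must extend along the ramp for a distance $w\approx\epsilon^{1/s}$. However, the objective changes by only $w$ along that stretch. Its suboptimal rows can therefore be reproduced in a smooth valley of width $w^{1/s}$. There is room for $L\approx\epsilon^{-1/s^2}$ valleys, one for each column. We stretch the valleys of the wrong columns by exactly the mass that the ramp gives to the right one. All columns then look alike, and the cost rises to $L\epsilon^{-3}$.

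### 3.2 Searching Without the Order

Let $\delta$ be slightly smaller than $\epsilon$, and let $r\approx\delta^{-1/s}$. A *probe* averages enough evaluations to reach accuracy $\delta$. We sample roughly $r$ *anchor* labels per variable. The *profile* of a label is its vector of values against all combinations of anchors of the other variables.

The profiles lie on a smooth curve, and we may need to inspect $1/\delta$ of them. Measuring each in full would take $r^{d-1}$ probes. Algorithm 1 instead decodes most of them from small dictionaries.

> **Algorithm 1: Search with hidden orders**
>
> 1. Sample the anchors and probe all their combinations.
> 2. For each variable and each dyadic scale $\ell$:
>    - Sample labels and decode their profiles to accuracy $\ell$.
>    - Partition the labels at random, and measure in full those near a boundary.
>    - Remove near-duplicates from the measured profiles.
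>    - Decode each label again, using only the remaining profiles within distance $3\ell$.
> 3. Express the decoded profiles in terms of anchors.
> 4. Test the best predicted configuration. Output it, or delete a wrong profile and repeat.

**Decoding.** The curve is locally close to a polynomial arc, but we do not know which dictionary points belong to the same arc. We show that all arcs passing near a dictionary $Z$ along their whole length lie near at most $|Z|$ subspaces of subpolynomial dimension (Lemma C.1). Decoding then takes roughly $|Z|$ probes.

**Small Dictionaries.** An arc of diameter about $\ell$ must cross the boundaries of a much finer partition, so the boundary labels suffice to decode it. Smoothness limits how much of the curve fits in a ball of radius $\ell$ (Lemma C.3). These facts bound the cost of decoding at scale $\ell$ by roughly $r\ell^{1-1/s}/\delta$ probes. At the largest scale, $\ell\approx1/r$, this is $\delta^{-1-1/s^2}$.

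## 4 Consequences for Population-Based Methods

**Best-of-Population Regret.** Suppose that $B$ agents each make one evaluation in each of $I$ rounds. As in Parker-Holder et al. (2020) and Wan et al. (2022), we charge only the best agent:
$$R_{IB}=\sum_{i\le I}\min_{b\le B}\big(\max F-F(\mathbf h_{i,b})\big).$$
Here $I$ counts evaluation rounds, whereas the BG-PBT bound counts trust-region restarts.

**Corollary 4.1.** *Fix $s>1$ and $B\ge2$, and let $I\to\infty$ with $n\ge I$. The minimax expected regret is $I^{1-1/(2+\kappa)+o(1)}$ with a hidden order, and $I^{1-1/(2+d/s)+o(1)}$ with known orders.*

**The Role of Adaptivity.** With known orders, the upper bound in (1) is attained by a single batch chosen in advance. This is no longer possible with a hidden order.

**Theorem 4.2.** *Let $s>1$ and $n\ge\epsilon^{-d-1}$. If an order is hidden and all evaluations must be chosen in advance, the minimax budget is $\epsilon^{-3-(d-1)/s+o(1)}$.*

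**Comparison of Rates.** Table 1 takes $s=5/2$, corresponding to the Matérn kernel of BG-PBT. The threshold is then $2.9$. The BG-PBT search space has 13 continuous or ordinal variables, which places it well above the threshold.

*Table 1: Exponent of $1/\epsilon$ in the budget, for $s=5/2$ and large $n$.*

| Setting | $d=1$ | $d=2$ | $d=3$ | $d=13$ |
|---|---|---|---|---|
| Random search guarantee | 3 | 4 | 5 | 15 |
| Hidden order, one batch | 3 | 3.4 | 3.8 | 7.8 |
| Hidden order, adaptive | 3 | 3.16 | 3.2 | 7.2 |
| Known order | 2.4 | 2.8 | 3.2 | 7.2 |

## 5 Related Work

**Smooth and Mixed-Space Optimization.** Wang et al. (2018) and Paquier et al. (2026) study noisy optimization of Hölder functions on a known domain. Zhang et al. (2020) fit latent positions for categorical levels inside a Gaussian process, which is a practical counterpart of our model. The case $d=1$ is essentially a search among infinitely many arms (cf. Carpentier and Valko, 2015), and we include it for completeness. We are not aware of an earlier determination of the hidden-order rate for $d\ge2$.

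**Hidden Permutations and Low Rank.** The closest models are graphon estimation (Gao et al., 2015) and smooth tensor estimation with unknown permutations (Lee and Wang, 2021). These works also find a smoothness threshold beyond which the permutation dominates the difficulty. They control mean squared error, which can ignore the rare rows that contain a maximum. Low-rank bandits (Katariya et al., 2017; Kveton et al., 2017) seek the largest entry of a matrix of exact low rank, while our approximate rank grows with $1/\epsilon$. Active seriation (Cheshire and Issartel, 2026) aims to recover the order itself, which need not be identifiable here.

**Techniques.** Approximate linear structure can amplify errors by the square root of its dimension (Lattimore et al., 2020), and Lemma C.1 is how we avoid a polynomial loss. Its proof adapts the doubling-scale argument for spaces of harmonic functions (Colding and Minicozzi, 1997; Kleiner, 2010). Ai et al. (2014) prove related Euclidean dimension bounds from approximate collinearity. Lemma C.3 uses piecewise polynomial approximation in the manner of Yomdin (1983), and our anchors follow cross approximation (Goreinov et al., 1997).

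## 6 Conclusion & Discussion

We determined the minimax exponent for optimizing a static Hölder function with many levels in hidden order. Knowing the order gives a polynomial advantage exactly when $d<s+1/s$. At or above this threshold, a polynomial gap in worst-case cost between an optimal ordinal method and a categorical method can be removed by improving the categorical method.

**Limitations & Future Work.** The results are asymptotic, and the factor $\Lambda^C$ can be large. They do not predict the gains at the small numbers of levels used in the BG-PBT experiments. We do not claim that Algorithm 1 is computationally efficient, and it needs to know $s$ and $\sigma$. The lower bound uses a maximum at the edge of a variable's range, so requiring interior maxima may change the exponent. Time-varying objectives remain open, as does the exact rate for intermediate $n$ below the threshold.

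# Supplementary Material

## A Primer on the Tools

For $v\in\mathbb R^P$, write $\|v\|$ for the maximum norm and $\|v\|_S=\max_{i\in S}|v_i|$. An *arc* is a vector-valued polynomial of degree at most $q$.

**(T1) Taylor approximation.** Suppose each coordinate of $\gamma:[0,1]\to\mathbb R^P$ is in the univariate class $\mathcal F$. On any interval $J$, its Taylor arc $p$ satisfies $\|\gamma-p\|\le|J|^s$ and $\|\gamma'-p'\|\le|J|^{s-1}$.

**(T2) Interpolation.** Let $t_0,\dots,t_q\in J$ be pairwise at least $\theta|J|$ apart. Every arc satisfies $p(t)=\sum_i l_i(t)p(t_i)$, where the Lagrange polynomials obey $\sum_i|l_i|\le C\theta^{-q}$ and $\sum_i|l_i'|\le C\theta^{-q}/|J|$ on $J$.

**(T3) Norming coordinates** (Awerbuch and Kleinberg, 2008). An $m$-dimensional subspace $V\subseteq\mathbb R^P$ has a set $S$ of $m$ coordinates with $\|v\|\le m\|v\|_S$ on $V$. To see this, choose the coordinates with the largest absolute determinant and apply Cramer's rule.

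**(T4) Random partitions** (Bartal, 1996; Fakcharoenphol et al., 2004). For every $m$-point pseudometric space and $\tau>0$, there is a random partition into parts of diameter at most $\tau$ with the following property. Each ball of radius $t$ is split, meaning that it meets two parts, with probability at most $Ct\log(2m)/\tau$.

We also use a standard change-of-measure bound.

**Lemma A.1.** *Let $F_0,\dots,F_m$ be objectives and $R_1,\dots,R_m$ disjoint sets of configurations, with $|F_i-F_0|\le\zeta+a\mathbf 1_{R_i}$. Suppose an algorithm makes $N$ evaluations and outputs $B$ configurations. Let $N'\le N$ be its expected number of evaluations in $\bigcup_iR_i$ under $F_0$. Then*
$$\frac1m\sum_{i=1}^m\mathbb P_i(\text{some output lies in }R_i)\le\frac Bm+\frac1\sigma\sqrt{N\zeta^2+\frac{N'a^2}m}.$$

*Proof.* Let $N_i$ count the evaluations in $R_i$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le(N\zeta^2+a^2\mathbb E_0N_i)/\sigma^2$. Under $\mathbb P_0$, the probabilities of the $m$ events sum to at most $B$. Apply Pinsker's and Jensen's inequalities. ∎

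## B Proof of Theorem 3.1(i)

Since $N_{\rm hid}\ge N_{\rm ord}$, the term $d/s$ follows from (1). We prove the other term, first for $d\ge2$. The objective depends on one hidden variable $x$ and one other variable $y$. We reveal every order except that of $x$, which can only help the algorithm.

**Parameters.** Let $C_*$ be a large constant. Round $C_*\epsilon$, $(C_*\epsilon)^{1/s}$ and $(C_*\epsilon)^{1/s^2}$ up to multiples of $1/n$, and call the results $a$, $w$ and $\lambda$. Then $a\ll w\ll\lambda\ll1$. Put $L=\lfloor1/(8\lambda)\rfloor$.

Fix a smooth step $b$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and is strictly increasing in between. For $\mu\in[0,1]$, define the stretched step $b_\mu$ by
$$b_\mu(t+\mu b(t))=b(t).$$
The map $t\mapsto t+\mu b(t)$ has derivative at least $1$. Hence each derivative of $b_\mu$ is bounded uniformly in $\mu$.

**Heights.** Define a smooth *height* $\phi:[0,1]\to[0,\infty)$ in three parts.

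- On $[0,1/4]$, let $\phi(x)=(1-b(8x-1))x+b(8x-1)(a+w)$. Call $[0,a)$ the *tip* and $[a,a+w)$ the *shaft*. On both, $\phi(x)=x$.
- On $[1/4,1/2]$, use three rescaled copies of $b$, each of width $1/12$. They go from $a+w$ to $a$, from $a$ to $0$, and from $0$ to $a+w$. Call the middle interval the *haystack*.
- On $[1/2,1]$, let $\phi=a+w$ outside $L$ disjoint half-open *valleys* with endpoints on the grid. In a valley starting at $x_0$, put $t=(x-x_0)/\lambda$ and
$$\phi(x)=\begin{cases}a+w(1-b(t)),&0\le t\le1,\\ a+w\,b_\mu(t-1),&1\le t<2+\mu.\end{cases}$$
One valley is *short*, with $\mu=0$. The others are *long*, with $\mu=w/\lambda$. Their total length is at most $3/8$, so they fit.

**Objectives.** Choose smooth bumps $\psi_1,\dots,\psi_L:[0,1]\to[0,1]$ of width $1/L$ with disjoint supports, each equal to $1$ at some grid point. Put $\psi_0=0$.

For $\theta\in[L]$, give colour $\theta$ to the tip, the shaft and the short valley. Give the other $L-1$ colours to the long valleys, and colour $0$ to everything else. Writing $c_\theta(x)$ for the colour of $x$, set
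$$f_\theta(x,y)=-\phi(x)+a\big(1-b(2\phi(x)/w)\big)\psi_{c_\theta(x)}(y).\tag{2}$$
The colour changes only where $\phi=a+w$. The second term vanishes near those points, so $f_\theta$ is smooth.

For $k\le q+1$, the order-$k$ derivatives of the valley part of $\phi$ are $O(\lambda^{s-k})$. Those of the second term are $O(w^{s-k})$, and those of the rest of $\phi$ are $O(1)$. Derivative bounds $O(\rho^{s-k})$ with $\rho\le1$ imply a bounded Hölder norm, because
$$\min\{\rho^{s-q},\rho^{s-q-1}t\}\le t^{s-q}\quad\text{for }t>0.$$
Thus $f_\theta/C_0\in\mathcal F$ for a constant $C_0\ge1$ independent of $C_*$. We take $C_*>C_0$.

**A long valley imitates the shaft and the short valley.** Since $\lambda\mu=w$, a change of variables gives, for every continuous $G$,
$$\lambda\int_0^{1+\mu}G(a+wb_\mu(t))\,dt=\lambda\int_0^1G(a+wb(t))\,dt+\int_a^{a+w}G(u)\,du.$$
Hence the length $\Phi(u)$ of $\{\phi\le u\}$ is the same in a long valley as in the union of the shaft and the short valley. On $[a,a+w]$, the function $\Phi$ is continuous and increases at rate at least $1$.

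Both sets contain exactly $(2\lambda+w)n$ grid points. Their sublevel sets, strict or not, consist of at most two intervals. The $i$th smallest grid height $u_i$ in either set therefore satisfies $|n\Phi(u_i)-i|\le2$. Matching the two sets in sorted order changes each height by at most $4/n$.

**The haystack hides the tip.** On the haystack, $\phi$ covers $[0,a]$ with slope $O(a)$. So there is an integer $Q\ge c/a$ such that, for each $0\le j<an$, at least $Q-1$ haystack grid points have height in $[j/n,(j+1)/n)$. Group $Q-1$ of them with the tip point $j/n$ to form *clump* $j$.

**The reference table.** By (2), a row is determined by its colour and height, and it is $2$-Lipschitz in the height. Define a table $F_0$ by assigning colours and heights to the $n$ labels as follows.

- For each colour in $[L]$, a group of $(2\lambda+w)n$ labels has that colour and the grid heights of a long valley.
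- For each clump $j$, a group of $Q$ labels has colour $0$ and height $j/n$.
- The remaining labels have colour $0$ and the heights of the grid points outside the shaft, valleys and clumps.

For $(\theta,i)\in[L]\times[Q]$, define $F_{\theta,i}$ from $f_\theta$ by the following bijection. Send the group of colour $\theta$ to the shaft and short valley in sorted order, and each other coloured group to its long valley. Send the $i$th label of each clump group to that clump's tip point, and its other labels to the clump's haystack points. Send the remaining labels to their own grid points.

Relative to $F_0$, every height changes by at most $4/n$. Only the $i$th labels of the clump groups change colour. Let $R_{\theta,i}$ contain the configurations with one of these labels and with $\psi_\theta(y)>0$. These $LQ$ sets are disjoint, and
$$|F_{\theta,i}-F_0|\le8/n+a\mathbf 1_{R_{\theta,i}}.$$

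The maximum of $F_{\theta,i}$ is $a$, attained at $x=0$. Outside $R_{\theta,i}$, either the bump vanishes or the height is at least $a$, so $F_{\theta,i}\le0$. After dividing all tables by $C_0$, success therefore requires an output in $R_{\theta,i}$.

Apply Lemma A.1 with $N\le c\,\epsilon^{-3-1/s^2}$. As $n\ge\epsilon^{-2}$ and $s>1$, we have $N/n^2\to0$. Also $LQ/a^2\asymp\epsilon^{-3-1/s^2}$. For small $c$, the average success probability is below $1/2$.

For $d=1$, the same construction with $L=1$ and $\psi_1\equiv1$ gives $c\,\epsilon^{-3}$. ∎

## C Proof of Theorem 3.1(ii)

We may assume that all orders are hidden. For small $\delta$, put
$$r=\lceil\delta^{-1/s}\rceil,\qquad g=\lceil\log_2(1/\delta)\rceil,\qquad T=\big\lceil\sqrt{g/\log g}\,\big\rceil,\qquad k=g^{2T},\qquad K=\delta^{-2/T}.$$
Write $X\lessapprox Y$ for $X\le\Lambda(\delta)^CY$. Then $g,k,K\lessapprox1$. Until §C.4, we assume that every probe is accurate to within $\delta$.

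### C.1 Decoding from a Small Dictionary

An arc $p:[0,1]\to\mathbb R^P$ is *$(Z,\tau)$-supported* if, for each $i\in[k]$, there are $t_i\in[(i-1)/k,i/k]$ and a *witness* $z_i\in Z$ with $\|p(t_i)-z_i\|\le\tau$.

**Lemma C.1.** *Let $Z\subseteq[-2,2]^P$ with $|Z|\le\delta^{-2}$, and let $\tau\ge\delta$. There are at most $|Z|$ subspaces of dimension at most $K$ such that every $(Z,\tau)$-supported arc stays within $Ck^{q+1}\tau$ of one of them.*

*Proof.* Fix witnesses for every supported arc. Given a nonempty family of these arcs, form the graph whose vertices are their witnesses and whose edges join consecutive witnesses of an arc. We will find a vertex $o$ and one subspace that serves all arcs of the family having $o$ as a witness. Removing those arcs removes $o$ from the graph, so at most $|Z|$ repetitions prove the lemma.

*Choosing a scale.* For $0\le j\le T$, let $Y_j$ be a maximal set of vertices with pairwise graph distance at least $g^{2j}$. As $|Y_0|/|Y_T|\le K^T$, some $j<T$ has $|Y_j|\le K|Y_{j+1}|$. Put $\rho=g^{2j}$.

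The open graph balls of radius $\rho g^2/2$ around the points of $Y_{j+1}$ are disjoint. One of them, centred at $o$, therefore contains at most $K$ points of $Y_j$. Let $V$ be the span of those points. Let $m(R)\le2$ be the largest value of $\operatorname{dist}(z,V)$ over vertices $z$ within graph distance $R$ of $o$.

*Bounding an edge.* Let $W=C_1\rho$, where $C_1$ is a large integer constant. For small $\delta$, we have $W\le k$. Given an edge $z_iz_{i+1}$ of an arc $p$, take a block of $W$ consecutive indices containing $i$ and $i+1$. The block contains indices $i_0,\dots,i_q$ whose parameters are pairwise at least $W/(2qk)$ apart. Since $|t_{i+1}-t_i|\le2/k$, (T2) gives
$$p(t_{i+1})-p(t_i)=\sum_l\beta_l\,p(t_{i_l}),\qquad\sum_l|\beta_l|\le\frac CW\le\frac1{2\rho}.$$
Consequently,
$$\operatorname{dist}(z_{i+1}-z_i,V)\le\frac{\max_l\operatorname{dist}(z_{i_l},V)+\tau}{2\rho}+2\tau.$$
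Each $z_{i_l}$ is within graph distance $W$ of $z_i$.

*Iterating.* Suppose $R+\rho<\rho g^2/2$. By maximality, a vertex within distance $R$ of $o$ is joined to a point of $Y_j$ by fewer than $\rho$ edges. That point is in the chosen ball, so it lies in $V$. Summing along the path gives
$$m(R)\le\tfrac12m(R+\rho+W)+3\rho\tau.$$
For small $\delta$, we have $2q+g(\rho+W)+\rho<\rho g^2/2$. We may therefore iterate $g$ times from $R=2q$, obtaining
$$m(2q)\le2\cdot2^{-g}+6\rho\tau\le8\rho\tau.$$

Finally, let $p$ have $o$ as a witness. Take $2q+1$ consecutive indices including that of $o$, and keep every second one. This gives $q+1$ parameters at least $1/k$ apart, at which $p$ is within $9\rho\tau$ of $V$. By (T2), the whole arc is within $Ck^q\rho\tau\le Ck^{q+1}\tau$ of $V$. ∎

**Lemma C.2.** *There is a number $\Gamma$, depending only on $\delta$ and $s$, with $k^{q+1}\le\Gamma\lessapprox1$ and the following property. For $Z,\tau$ as in Lemma C.1, there are a coordinate set $S$ and a decoder such that:*

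*(a) every supported arc satisfies $\|p(t)-p(t')\|\le\Gamma(\|p(t)-p(t')\|_S+\tau)$;*

*(b) on any vector $u$, the decoder probes at most $\Gamma|Z|$ coordinates, including all of $S$;*

*(c) if $u$ is within $\tau$ of a point on a supported arc, the decoder returns $\hat u$ with $\|\hat u-u\|\le\Gamma\tau$.*

*Proof.* Let $V_i$ be the subspaces from Lemma C.1, and $E=Ck^{q+1}\tau$ its error bound. Choose $S_i$ for $V_i$ by (T3), and put $S=\bigcup_iS_i$. The vector $v=p(t)-p(t')$ is within $2E$ of some $V_i$. Hence $\|v\|\le K(\|v\|_S+2E)+2E$, which gives (a).

The decoder probes $S$ and chooses, for each $i$, the vector $v_i\in V_i$ that best fits the answers in $\|\cdot\|_{S_i}$. Under the hypothesis of (c), some $V_i$ is within $2E$ of $u$. By (T3), its candidate is within $E'=8KE$ of $u$.

While two surviving candidates differ by more than $2(E'+\delta)$ in some coordinate, the decoder probes that coordinate. It discards every candidate farther than $E'+\delta$ from the answer. Each probe discards at least one candidate, and never an accurate one. The decoder returns any survivor, or $0$ if there is none.

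This uses at most $(K+1)|Z|$ probes. Under the hypothesis of (c), the error is at most $3E'+2\delta$. Take $\Gamma=CKk^{q+1}$. ∎

### C.2 Covering a Smooth Curve Locally

**Lemma C.3.** *Let $\gamma$ be as in (T1), let $u\in\mathbb R^P$, and let $\delta\le\rho\le1$. The points of $\gamma([0,1])$ within distance $\rho$ of $u$ can be covered by $C\rho^{1-1/s}/\delta$ sets of diameter at most $\delta$.*

*Proof.* Split $[0,1]$ into $\lceil\rho^{-1/s}\rceil$ equal intervals. On one such interval $J$, write $\gamma-u=p+e$, where $p$ is an arc, $\|e\|\le\rho$ and $\|e'\|\le\rho/|J|$. The values of $p$ span at most $q+1$ dimensions. Choose a set $S$ for this span by (T3), and let $\chi$ clip real numbers to $[-2\rho,2\rho]$. Define
$$\Psi(x)=\frac{\rho(x-\min J)}{|J|}+\sum_{i\in S}\operatorname{Var}_{[\min J,x]}(\chi\circ p_i),$$
where $\operatorname{Var}$ denotes total variation. Each $p_i$ has at most $q$ monotone segments, so $0\le\Psi\le C\rho$.

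If $\gamma(x)$ and $\gamma(x')$ are within $\rho$ of $u$, clipping changes neither $p(x)$ nor $p(x')$. Therefore
$$\|\gamma(x)-\gamma(x')\|\le(q+1)|\Psi(x)-\Psi(x')|.$$
Cutting the range of $\Psi$ into intervals of length $\delta/(q+1)$ gives $C\rho/\delta$ sets for each $J$. ∎

### C.3 Listing the Profiles

A set of labels is *$M$-dense* if every closed interval of length $1/M$ in $[0,1]$ contains one of its positions. For an integer $M\le n$, we obtain such a set as follows. If $n<2M$, take all labels. Otherwise, draw $Mg^2$ uniform labels. A union bound over $2M$ intervals of length $1/(2M)$ bounds the failure probability by $2Me^{-g^2/4}$. In this subsection we assume that all draws succeed.

If $n<\Gamma^4r$, we simply probe all $n^d\lessapprox r^d$ configurations. Otherwise, draw a $kr$-dense anchor set $A_j$ for each variable, and probe $A_1\times\dots\times A_d$.

Fix a variable $j$, and put $P=\prod_{i\ne j}A_i$. Let $\gamma(x)\in\mathbb R^P$ list the values of $f$ with variable $j$ at $x$ and the other variables at anchors. Write $x_h=\pi_j(h)$. Measuring $h$ *in full* means probing all of $\gamma(x_h)$, which costs $\lessapprox r^{d-1}$. A pair $(h,u)$ *serves* $x$ if both $\gamma(x_h)$ and $u$ are within $\Gamma^5\delta$ of $\gamma(x)$.

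**Proposition C.4.** *With an expected number of probes $\lessapprox r^d+\delta^{-1-1/s^2}$, one can compute a list of $\lessapprox1/\delta$ pairs such that every grid point is served by some pair.*

*Proof.* Split $[0,1]$ into $r$ equal *pieces*. For a piece $U$, let $p_U$ be its Taylor arc, reparametrized to $[0,1]$. It approximates $\gamma$ within $\delta$, so its diameter $\ell_U$ is at most $3/r$. By (T2), $p_U$ is $C\ell_U$-Lipschitz. Thus
$$\|\gamma(x)-\gamma(x')\|\le Cr\ell_U|x-x'|+2\delta\qquad(x,x'\in U).\tag{3}$$

Start the list with the anchors and their measured profiles. They serve all pieces with $\ell_U\le\Gamma^4\delta$. For each power of two $\ell\in[\Gamma^4\delta,6/r]$, we now serve the pieces with $\ell/2<\ell_U\le\ell$. There are $O(g)$ such scales. Put
$$M=\min\{n,\lceil r\ell/\delta\rceil\},\qquad\Delta=r\ell/M,\qquad\tau=\ell/\Gamma^3.$$
Then $\Gamma^4r\le M\le7/\delta$ and $\Delta\ge\delta/2$. Draw an $M$-dense set $H$, so that $|H|\lessapprox M$.

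*Step 1: coarse profiles.* Let $r'=\lceil(2/\tau)^{1/s}\rceil\le r$. Measure a $kr'$-dense set in full, obtaining a dictionary $Z_0$ of size $\lessapprox\ell^{-1/s}$. On any interval of length $1/r'$, the Taylor arc is within $\tau/2$ of $\gamma$ and is $(Z_0,\tau)$-supported.

Run the decoder for $(Z_0,\tau)$ on each $h\in H$. It returns $\bar u_h$ with $\|\bar u_h-\gamma(x_h)\|\le\ell$. Let $D(h,h')$ be the maximum difference between the probed values of $h$ and $h'$ on the decoder's set $S$. This is a pseudometric on $H$. Each piece lies in an interval of length $1/r'$, so Lemma C.2(a) gives
$$\|\gamma(x_h)-\gamma(x_{h'})\|\le\Gamma\big(D(h,h')+4\tau\big)\tag{4}$$
whenever $x_h$ and $x_{h'}$ lie in one piece. This step costs $\lessapprox r^d+M\ell^{-1/s}\lessapprox r^d+r\ell^{1-1/s}/\delta$.

*Step 2: boundary labels.* Partition $(H,D)$ by (T4) into parts of diameter at most $\tau$. *Mark* $h$ if its $D$-ball of radius $C_2\Delta$ is split, where $C_2$ is a large constant. Each label is marked with probability $\lessapprox\Delta/\ell=r/M$. Measure the marked labels in full, at expected cost $\lessapprox r^d$. Let $Z$ be a maximal subset of their measured profiles with pairwise distances greater than $3\delta$.

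We claim that $p_U$ is $(Z,5\delta)$-supported whenever $\ell/2<\ell_U\le\ell$. Consider one of the $k$ equal subintervals of $U$. By (3), consecutive labels of $H$ in it are within $D$-distance $C\Delta+4\delta\le C_2\Delta$.

Suppose none of these labels is marked. Then they all belong to one part. By (4), the corresponding values of $p_U$ are within $5\Gamma\tau+2\delta\le6\ell/\Gamma^2$ of each other. As $M\ge\Gamma^4r$, their parameters include $q+1$ that are pairwise at least $c/k$ apart. Now (T2) gives $\ell_U\le Ck^q\ell/\Gamma^2<\ell/2$, a contradiction.

So each subinterval contains a marked label. Its measured profile is within $2\delta$ of the corresponding point of $p_U$, and within $3\delta$ of $Z$. This proves the claim.

*Step 3: local decoding.* For each $h\in H$, put
$$Z_h=\{z\in Z:\|z-\bar u_h\|\le3\ell\}.$$
Run the decoder for $(Z_h,5\delta)$ on $h$, and add $h$ with the output $u_h$ to the list.

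Suppose $x_h$ lies in a piece $U$ of the present scale. All witnesses of $p_U$ are within $2\ell+6\delta\le3\ell$ of $\bar u_h$. Hence $p_U$ is $(Z_h,5\delta)$-supported, and $\|u_h-\gamma(x_h)\|\le5\Gamma\delta$.

Now let $x\in U$ be a grid point. If $M=n$, then $x=x_h$ for some $h\in H$. Otherwise $\Delta\le\delta$, and density and (3) give $h\in H$ with $x_h\in U$ and $\|\gamma(x_h)-\gamma(x)\|\le C\delta$. In both cases, $(h,u_h)$ serves $x$.

*The cost of Step 3.* Each element of $Z_h$ comes from a marked label whose true profile is within $4\ell$ of $\bar u_h$. By Lemma C.3, the labels with such profiles fall into $C\ell^{1-1/s}/\delta$ groups, each with true profiles of diameter at most $\delta$. These groups do not depend on the partition.

Within a group, measured values differ by at most $3\delta$. A group therefore contributes at most one element to $Z$. It contributes only if the $D$-ball of radius $C_2\Delta+3\delta$ around a fixed member is split, which has probability $\lessapprox r/M$. Hence
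$$\mathbb E\sum_{h\in H}\Gamma|Z_h|\lessapprox M\cdot\frac{\ell^{1-1/s}}\delta\cdot\frac rM=\frac{r\ell^{1-1/s}}\delta\le C\delta^{-1-1/s^2},$$
where the last step uses $\ell\le6/r$. Summing over scales completes the proof. ∎

### C.4 From Lists to a Configuration

A *code* for variable $j$ is a vector $\alpha$ of weights on at most $q+1$ anchors, with $\|\alpha\|_1\le C_3$. We extend $f$ and $\gamma$ linearly to codes in each argument. Every piece contains $q+1$ anchors that are pairwise at least $c/r$ apart. By (T1) and (T2), for a suitable constant $C_3$, each $x\in[0,1]$ thus has a code $\alpha^x$ with
$$|G(x)-G(\alpha^x)|\le C\delta\tag{5}$$
for every univariate $G\in\mathcal F$. Applying (5) one variable at a time shows that every function $G$ of the other $d-1$ variables with Hölder norm $O(1)$ satisfies
$$\sup|G|\le C\big(\max_P|G|+\delta\big).\tag{6}$$

For each listed pair $(h,u)$, choose the code $\alpha$ whose combination of measured anchor profiles is closest to $u$. This needs no knowledge of positions. Call the entry $(h,\alpha)$ *good for $x$* if $(h,u)$ serves $x$. In that case, comparison with $\alpha^x$ gives $\|\gamma(\alpha)-\gamma(x)\|\lessapprox\delta$.

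By (6), there is a known $\xi\lessapprox\delta$ with the following property. For a good entry, exchanging any of $h,\alpha,x$ for another in argument $j$ changes the objective by at most $\xi$, whatever points or codes fill the other arguments. Enlarging $\xi$, we can also measure the objective at any tuple of labels and codes to accuracy $\xi$ with $O(1)$ probes.

Now repeat the following. Choose surviving entries $(h_j,\alpha_j)$, one per variable, that maximize the measured value of $f(\alpha_1,\dots,\alpha_d)$. This uses only the anchor table. For $0\le j\le d$, let $v_j$ be the measured value at
$$(h_1,\dots,h_j,\alpha_{j+1},\dots,\alpha_d).$$
If $|v_j-v_{j-1}|>3\xi$ for some $j$, entry $j$ is not good for any point, and we delete it. Otherwise, we output $(h_1,\dots,h_d)$.

The loop uses $\lessapprox1/\delta$ probes. The entries that are good for the coordinates of an optimum are never deleted, so $v_0\ge\max F-(d+1)\xi$. The output therefore has value at least
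$$v_0-(3d+1)\xi\ge\max F-(4d+2)\xi.$$

It remains to account for the random events. Draw all label sets in advance. They contain at most $\delta^{-2}$ labels per variable, and they all have the required density with probability $1-o(1)$. Let each probe average $\lceil Cg\delta^{-2}\rceil$ evaluations, and reuse the answer if it is repeated. A Gaussian union bound makes all of the at most $\delta^{-2d}$ possible probes accurate with probability $1-o(1)$.

Given these events, only the partitions are random. We stop if the number of probes exceeds ten times our bound on its expectation. By Markov's inequality, this happens with conditional probability at most $1/10$.

Finally, take $\delta=\epsilon/\Lambda(\epsilon)^{C'}$ with $C'$ large, so that $(4d+2)\xi\le\epsilon$. The budget is at most
$$\Lambda(\epsilon)^C\epsilon^{-2}\big(\epsilon^{-d/s}+\epsilon^{-1-1/s^2}\big).$$
This proves (ii) for $d\ge2$. For $d=1$, the random search of §2 suffices. ∎

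## D Remaining Proofs

**Proof of (1).** Let $m=\min\{n,\lfloor c\epsilon^{-1/s}\rfloor\}$. Choose $m^d$ grid points that are pairwise at least $1/(2m)$ apart. Around them, place disjoint bumps of height $2\epsilon$, each in $\mathcal F$. Lemma A.1 with $F_0=0$ gives the lower bound.

For the upper bound, take $\delta=c\epsilon$. If $n\le Cr$, probe everything. Otherwise, probe a product of $O(r)$ evenly spread anchors per variable. The codes in (5) are now known, so they estimate every value within $C\delta$. ∎

**Proof of Corollary 3.2.** If $d\ge s+1/s$, then $d\ge3$ and $\kappa=d/s$. Take the cheaper of Theorem 3.1(ii) and probing all $n^d$ configurations, and compare with (1). If $d<s+1/s$, then $\kappa>d/s$, and the claim follows from Theorem 3.1 and (1). ∎

**Proof of Corollary 4.1.** For the lower bound, take $\epsilon=c(IB)^{-1/(2+\kappa)}$. Then $n\ge\epsilon^{-2}$ for large $I$. Use the family from App. B or from the proof of (1), whichever gives the exponent $\kappa$. In each round, apply Lemma A.1 with that round's population as the output. Averaged over the family, every round has expected regret at least $\epsilon/2$.

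For the upper bound, repeat the optimizer $O(\log(1/\epsilon))$ times and probe its outputs. This gives a $2\epsilon$-optimal configuration with probability at least $1-\epsilon$. One agent runs this procedure in epochs of doubling length, while a second plays the latest output. The expected regret in round $i$ is at most $i^{-1/(2+\kappa)+o(1)}$, and summing gives the claim. With known orders, the same arguments apply with $d/s$ in place of $\kappa$. ∎

**Proof of Theorem 4.2.** For the upper bound, probe the anchor table and measure in full a $\min\{n,\lceil1/\delta\rceil\}$-dense set for each variable. This is one batch of $\lessapprox r^{d-1}/\delta$ probes. Every grid point is served and every entry is good. The first maximizer in §C.4 can therefore be output without testing.

For the lower bound, the case $d=1$ is Theorem 3.1(i). For $d\ge2$, remove the valleys from App. B. Let the $\psi_\theta$ be $L'\asymp w^{-(d-1)}$ disjoint bumps of width about $w$ in the other $d-1$ variables. The same derivative bounds hold.

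The design has the same law on all instances. So for some $\theta$, the support of $\psi_\theta$ receives at most $N/L'$ evaluations in expectation. Fix this $\theta$. Form $F_0$ from $f_\theta$ by giving colour $0$ and height $j/n$ to all of clump $j$. Let $F_i$ send the $i$th label of each clump to its tip point, as before.

Lemma A.1 applies with $m=Q$, $\zeta=8/n$ and $N'\le N/L'$. For $N\le c\,\epsilon^{-3-(d-1)/s}$ and $n\ge\epsilon^{-d-1}$, we have $N\zeta^2\to0$. Since $L'Q/a^2\asymp\epsilon^{-3-(d-1)/s}$, the average success probability is below $1/2$ for small $c$. ∎
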